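# Optimal Infinite Horizon Local and Remote Controllers with Unreliable Uplinks: A Short Proof via Noise Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear plants that are operated by one local controller each and by a shared remote controller. The uplinks to the remote controller drop packets independently over time, and the downlinks are perfect. The plant noises are independent, with zero mean and identity covariance, and need not be Gaussian. Under stabilizability and detectability assumptions, Ouyang, Asghari and Nayyar proved that the optimal average quadratic cost is finite exactly when every drop probability is below an explicit threshold. They also found strategies that are then optimal and mean square stabilizing. Their proof combines the finite horizon solution with the theory of Markov jump linear systems. We give a short proof of the full theorem that uses neither. By Bessel's inequality, any square integrable strategy, linear or not, costs at least as much as its responses to the individual noise samples. Each response stays in one plant until that plant's next successful transmission. The thresholds, optimality and stability follow from these two observations and textbook facts about deterministic linear systems.

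## I. Introduction

When several controllers share a network that loses packets, each of them must act on different information, and the difference is itself random. Optimal strategies for such a decentralized networked control system (DNCS) are rarely known in closed form. One exception is a system in which local controllers report the states of their plants to a remote controller over unreliable uplinks. Its infinite horizon average cost problem was solved by Ouyang, Asghari and Nayyar [1, Theorems 1 and 2]. The purpose of this paper is to give a simpler proof of their result.

The argument of [1] has three layers. It starts from the finite horizon solution, obtained in [2] by a common information dynamic program. It then embeds the coupled Riccati recursions of that solution in an auxiliary Markov jump linear system (MJLS), and applies the Riccati and stability theory of such systems [3]. Finally, it evaluates the limiting strategies by computing conditional means and covariances.

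Afshari and Mahajan [4] simplified the first layer. Their finite horizon proof completes squares, after importing from [2] a conditional independence property and a reduction of the strategy space. To our knowledge, [4] followed by the other two layers of [1] is the simplest existing route to the infinite horizon theorem. Liang and Xu [5] treat one local controller with Gaussian noise by the maximum principle. Their average cost result assumes that the Riccati equations are solvable and that a closed-loop spectral condition holds.

Our proof follows one noise sample at a time, an idea with several precedents. For linear controllers, separating the responses to different disturbances is central in [6] and [7], and closed-loop responses are used for communication dropouts in [8]. Lamperski and Lessard [9] partition the noise history according to which controllers know it. Matni, Lamperski and Doyle [10] extend this to two players with bounded random delays, and their Riccati equations also mix a local and a global value matrix. In [9] and [10], linear strategies suffice because the noise is Gaussian and the information is partially nested. Here Bessel's inequality takes the place of that reduction.

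### A. Contributions of the Paper

1. We prove Theorems 1 and 2 of [1] by one argument. Under the assumptions of [1], it covers any number of local controllers, all measurable strategies, non-Gaussian noise, and drop probabilities equal to their thresholds.

2. The proof needs no finite horizon solution, no MJLS theory, no reduction of the strategy space, and no filter for a general strategy. From Riccati theory it uses only completion of squares and the existence of a positive semi-definite solution for a stabilizable pair.

3. The proof explains the auxiliary MJLS of [1]: that system describes the response of the DNCS to a single noise sample.

### B. Organization

Section II fixes notation and Section III states the problem. Section IV lists the standard facts we use. Section V states five lemmas and deduces the theorem. Section VI compares the proof with earlier ones, and Section VII concludes. The lemmas are proved in the Appendices.

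## II. Preliminaries

### A. Notations

We mostly keep the notation of [1]. Subscripts denote time, and $X_{0:t}=(X_0,\dots,X_t)$. The block of a stacked vector $x$ that belongs to plant or controller $n$ is $x^n$, and $[P]_{n,n}$ is the corresponding diagonal block of a matrix $P$. We abbreviate symmetric positive semi-definite and positive definite by PSD and PD. We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1_{\{\cdot\}}$ for an indicator.

### B. Operator Definitions

For PSD matrices $P,Q$ and a PD matrix $R$, let

$$\Omega(P,Q,R,A,B)=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA, \tag{1}$$

$$\Psi(P,R,A,B)=-(R+B^\top PB)^{-1}B^\top PA. \tag{2}$$

## III. System Model and Problem Formulation

There is a remote controller $C^0$ and, for each $n\in\mathcal N=\{1,\dots,N\}$, a local controller $C^n$ attached to the plant

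$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t+W^n_t,\qquad X^n_0=0. \tag{3}$$

Here $U^n_t$ is the action of $C^n$. The noise vectors $W^n_t$, $n\in\mathcal N$, $t\ge0$, are independent, with zero mean and identity covariance. Stacking the states $X^{1:N}_t$, actions $U^{0:N}_t$ and noises $W^{1:N}_t$ gives

$$X_{t+1}=AX_t+BU_t+W_t, \tag{4}$$

where $A$ is block diagonal.

### A. Communication Model

Uplink $n$ has state $\Gamma^n_t\in\{0,1\}$, with $\mathbb P(\Gamma^n_t=0)=p^n\in[0,1]$. Its output is $Z^n_t=X^n_t$ if $\Gamma^n_t=1$, and $Z^n_t=\emptyset$ otherwise. The vectors $\Gamma_t=(\Gamma^1_t,\dots,\Gamma^N_t)$ are i.i.d. in $t$, and the whole sequence $\Gamma=(\Gamma_t)_{t\ge0}$ is independent of the noise. In [1] the links are also independent of one another, which we will not need.

### B. Information Structure and Cost

The remote controller shares what it knows over perfect downlinks. Thus the information at time $t$ is

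$$H^0_t=\{Z^{1:N}_{0:t},U^0_{0:t-1}\},\qquad H^n_t=H^0_t\cup\{X^n_{0:t},U^n_{0:t-1}\},\quad n\in\mathcal N. \tag{5}$$

A strategy $g$ is a collection of Borel maps with $U^n_t=g^n_t(H^n_t)$ for $n=0,\dots,N$. We call $g$ *square integrable* if every $X_t$ and $U_t$ has a finite second moment under $g$.

The cost per step is $c(x,u)=\|x\|_Q^2+\|u\|_R^2$, where $Q$ is PSD and $R$ is PD. These matrices need not be block diagonal. Their diagonal blocks are denoted by $Q^{nn}$ and $R^{nn}$.

### C. Problem Formulation

**Problem 1.** Minimize, over all strategies $g$,

$$J_\infty(g)=\limsup_{T\to\infty}\frac{J_T(g)}{T+1},\qquad\text{where}\quad J_T(g)=\sum_{t=0}^T\mathbb E\,c(X_t,U_t). \tag{6}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable and the pair $(A,Q^{1/2})$ is detectable.

The critical thresholds $p^n_c\in(0,\infty]$ of [1] are defined by

$$\frac1{\sqrt{p^n_c}}=\min_K\rho(A^{nn}+B^{nn}K). \tag{7}$$

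Rescaling $K$ by $\sqrt{p^n}$ shows that

$$p^n<p^n_c\iff(\sqrt{p^n}A^{nn},B^{nn})\text{ is stabilizable}. \tag{8}$$

When $p^n=0$, both sides of (8) hold trivially.

## IV. Review of Deterministic Linear Systems

We use three textbook facts [11], [12]. In this section $A,B$ are arbitrary, $P,Q$ are PSD and $R$ is PD.

**(F1) Completion of squares.** For all $x$ and $u$,

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2\ \ge\ \|x\|^2_{\Omega(P,Q,R,A,B)},$$

with equality at $u=\Psi(P,R,A,B)x$. Indeed, the two sides differ by $\|u-\Psi(P,R,A,B)x\|^2_{R+B^\top PB}$. It follows that $\Omega$ is PSD and nondecreasing in $P$.

**(F2) Riccati equation.** If $(A,B)$ is stabilizable, then $P=\Omega(P,Q,R,A,B)$ has a PSD solution. Indeed, by (F1) the iterates from $P=0$ are nondecreasing and bounded by the cost matrix of any stabilizing gain, and their limit is a solution.

**(F3) Hautus test.** If $(A,B)$ is not stabilizable, there are a complex unit row vector $y$ and a number $\mu$ with $yA=\mu y$, $yB=0$ and $|\mu|\ge1$.

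## V. Infinite Horizon Optimal Control

The coupled Riccati equations of [1] are

$$P^0=\Omega(P^0,Q,R,A,B), \tag{9}$$

$$P^n=\Omega(S^n,Q^{nn},R^{nn},A^{nn},B^{nn}),\quad\text{where } S^n=(1-p^n)[P^0]_{n,n}+p^nP^n,\quad n\in\mathcal N. \tag{10}$$

A PSD solution determines the gains

$$K^0=\Psi(P^0,R,A,B),\qquad K^n=\Psi(S^n,R^{nn},A^{nn},B^{nn}), \tag{11}$$

and a strategy $g^*$ given by

$$U^0_t=(K^0\hat X_t)^0,\qquad U^n_t=(K^0\hat X_t)^n+K^n(X^n_t-\hat X^n_t),\quad n\in\mathcal N, \tag{12}$$

$$\hat X_0=0,\qquad \hat X^n_{t+1}=\begin{cases}\big((A+BK^0)\hat X_t\big)^n&\text{if }Z^n_{t+1}=\emptyset,\\ Z^n_{t+1}&\text{otherwise.}\end{cases} \tag{13}$$

Since $\hat X_t$ is a function of $H^0_t$, this strategy respects (5). We settle three questions.

- **(Q1)** Do (9)–(10) have a PSD solution below the thresholds?
- **(Q2)** Given a PSD solution, is $g^*$ optimal and mean square stabilizing?
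- **(Q3)** Can any strategy have finite cost at or above a threshold?

### A. Answering Q1

Equation (9) is an ordinary Riccati equation. Once it is solved, (10) is also an ordinary Riccati equation in the unknown $S^n$, for the pair appearing in (8).

**Lemma 1.** *If $(A,B)$ is stabilizable and $p^n<p^n_c$ for all $n\in\mathcal N$, then (9)–(10) have a PSD solution $P^0,\dots,P^N$.*

*Proof.* See Appendix A.

### B. Responses to a Noise Sample

A *noise sample* $w$ is one scalar coordinate of one vector $W^n_s$. Thus $w=e^\top W_s$ for a standard unit vector $e$ whose only nonzero block is $e^n$. The first successful transmission from plant $n$ after time $s$ occurs at

$$\tau^n_s=\min\{t>s:\Gamma^n_t=1\},\qquad\min\emptyset=\infty.$$

The *response* to $w$ of a square integrable random vector $Y$ is $\mathbb E[wY\mid\Gamma]$. Because $\Gamma$ is independent of the noise, this amounts to fixing the link states and integrating over the noise. In particular, we set

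$$x^w_t=\mathbb E[wX_t\mid\Gamma],\qquad u^w_t=\mathbb E[wU_t\mid\Gamma]. \tag{14}$$

When one sample is under discussion, we write simply $x_t$, $u_t$ and $\tau$, and superscripts again denote blocks.

**Lemma 2.** *Let $g$ be square integrable, and let $w=e^\top W_s$ be a coordinate of $W^n_s$.*

1. *The responses $x_t,u_t$ vanish for $t\le s$, and*
$$x_{s+1}=e,\qquad x_{t+1}=Ax_t+Bu_t\quad(t>s). \tag{15}$$
*Moreover, $x_{t+1}$ is a function of $\Gamma_{0:t}$.*

2. *Fix link states for which $s\le t<\tau$. Then no $H^m_t$ with $m\in\{0,\dots,N\}\setminus\{n\}$ depends on $W^n_s$, and $x_t,u_t,x_{t+1}$ vanish outside block $n$. In particular, for $s<t<\tau$,*
$$x^n_{t+1}=A^{nn}x^n_t+B^{nn}u^n_t,\qquad c(x_t,u_t)=\|x^n_t\|^2_{Q^{nn}}+\|u^n_t\|^2_{R^{nn}}. \tag{16}$$

3. *With sums taken over all noise samples,*
$$\mathbb E\,c(X_t,U_t)\ge\sum_w\mathbb E\,c(x^w_t,u^w_t),\qquad\mathbb E\|X_t\|^2\ge\sum_w\mathbb E\|x^w_t\|^2. \tag{17}$$
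*Both are equalities if $X_t$ and $U_t$ are linear in $W_{0:t-1}$ for each fixed $\Gamma$.*

*Proof.* See Appendix B.

### C. Answering Q2 and Q3

Detectability enters only through the following standard estimate.

**Lemma 3.** *Suppose $(A,Q^{1/2})$ is detectable and $J_\infty(g)<\infty$. Then $g$ is square integrable and $\liminf_{t\to\infty}\mathbb E\|X_t\|^2<\infty$.*

*Proof.* See Appendix C.

By Lemma 2, a response is steered by one local controller before time $\tau$ and by all controllers afterwards. Completing the square in these two phases answers Q2.

**Lemma 4.** *Suppose $(A,Q^{1/2})$ is detectable, and let $P^0,\dots,P^N$ be any PSD solution of (9)–(10).*

1. *The strategy $g^*$ is optimal for Problem 1, with cost*
$$J^*=\sum_{n\in\mathcal N}\operatorname{tr}S^n. \tag{18}$$

2. *Under $g^*$, we have $\hat X_t=\mathbb E[X_t\mid H^0_t]$ and*
$$\sup_t\mathbb E\|X_t-\hat X_t\|^2\le\sup_t\mathbb E\|X_t\|^2<\infty.$$

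*Proof.* See Appendix D.

Before time $\tau$, nobody can act on a mode of the response that the local controller cannot reach. This answers Q3.

**Lemma 5.** *Suppose $(A,Q^{1/2})$ is detectable and $p^n\ge p^n_c$ for some $n\in\mathcal N$. Then $J_\infty(g)=\infty$ for every strategy $g$.*

*Proof.* See Appendix E.

### D. Summary of the Infinite Horizon Results

**Theorem 1** (Ouyang, Asghari and Nayyar [1]). *For the system of Section III under Assumption 1, the following hold.*

*(i) The optimal cost of Problem 1 is finite if and only if $p^n<p^n_c$ for every $n\in\mathcal N$.*

*(ii) In that case (9)–(10) have a PSD solution. For any such solution, the strategy (11)–(13) is optimal, its cost is (18), and $\hat X_t=\mathbb E[X_t\mid H^0_t]$.*

*(iii) Under the strategy in (ii), $X_t$ and $X_t-\hat X_t$ are mean square stable, that is, their second moments are bounded uniformly in $t$.*

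*Proof.* If $p^n<p^n_c$ for every $n$, Lemmas 1 and 4 give a finite optimal cost together with (ii) and (iii). Otherwise the optimal cost is infinite by Lemma 5. ∎

**Remark 1.** This is [1, Theorem 2], and $N=1$ gives [1, Theorem 1]. Assumption 3 of [1], that each pair $(A^{nn},(Q^{nn})^{1/2})$ is detectable, was not used. In fact it follows from Assumption 1. An eigenvector of $A^{nn}$ in the kernel of $Q^{nn}$, padded with zeros, is an eigenvector of $A$, and it lies in the kernel of $Q$ because $Q$ is PSD.

**Remark 2.** Under Assumption 1 we also recover the convergence criterion for the finite horizon recursions [1, Lemma 12]. Iterate the right sides of (9)–(10) from zero. By (F1), the iterates are nondecreasing and dominated by any PSD solution. Below the thresholds they therefore converge, by Lemma 1. Conversely, any limit is a PSD solution, so Lemmas 4 and 5 force $p^n<p^n_c$ for all $n$.

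## VI. Discussion

### A. Summary of the Approach

The table shows what replaces each ingredient of the earlier proof.

| Task | In [1], with [2] or [4] | Here |
|---|---|---|
| Comparison with nonlinear strategies | Finite horizon theorem and convergence of its recursions | Bessel's inequality, (F1) and Lemma 3 |
| Solving (9)–(10) | Padding to a common dimension and MJLS Riccati theory | One substitution and (F2) |
| Necessity of the thresholds | MJLS stabilizability and detectability, tested on Kronecker products | One left eigenvector and Lemma 3 |
| Cost of $g^*$ | A separate conditional covariance calculation | The equality case of the lower bound |
| Stability | Stabilizing solutions and stability criteria for MJLSs | Monotonicity of the second moment and Lemma 3 |

The completion of squares in Appendix D is the counterpart of the one in [4]. It is shorter because a response is noiseless after its first step and switches phase at most once, at a time set by a single link.

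### B. The Meaning of the Auxiliary MJLS

In [1, Remark 3 and Section VII-B], the auxiliary MJLS is regarded as a formal device. Lemma 2 gives it an interpretation. For a coordinate of $W^n_s$ and $t>s$, put $M_t=n$ if $t<\tau$ and $M_t=0$ otherwise. This Markov chain stays at $n$ with probability $p^n$ and otherwise moves to the absorbing mode $0$. The response has the local dynamics and cost (16) in mode $n$, and the global ones in mode $0$. These are the transitions, dynamics and costs of the auxiliary MJLS. It has $N+1$ modes, although the links have $2^N$ joint states, because a noise sample is either still confined to one of the $N$ plants or no longer confined.

## VII. Conclusion

We reproved the threshold, optimality and stability theorem of [1] for stabilizable and detectable systems with i.i.d. uplink failures. The cost of any square integrable strategy is at least the total cost of its noise responses. The strategy of [1] attains equality in this bound, and it also attains equality when the square is completed along each response.

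## Appendix A: Proof of Lemma 1

We absorb $p^n$ into the dynamics, as is usually done with a discount factor. By (F2), equation (9) has a PSD solution $P^0$. Fix $n\in\mathcal N$. By (8) and (F2), there is a PSD matrix $S$ with

$$\begin{aligned}S&=\Omega\big(S,\ (1-p^n)[P^0]_{n,n}+p^nQ^{nn},\ R^{nn},\ \sqrt{p^n}A^{nn},\ B^{nn}\big)\\&=(1-p^n)[P^0]_{n,n}+p^n\,\Omega(S,Q^{nn},R^{nn},A^{nn},B^{nn}).\end{aligned} \tag{19}$$

The second equality is read off from (1). Define $P^n=\Omega(S,Q^{nn},R^{nn},A^{nn},B^{nn})$, which is PSD by (F1). Then (19) says that $S=S^n$, so (10) holds. ∎

## Appendix B: Proof of Lemma 2

Fix the link states. The noise samples are then orthonormal, and any square integrable function of the noise vectors other than $W^n_s$ has zero response to $w$.

*Part 1.* Both $X_t$ and $U_t$ are functions of $(\Gamma_{0:t},W_{0:t-1})$. Hence $x_t$ and $u_t$ are functions of $\Gamma_{0:t}$ and vanish for $t\le s$. The response of $W_t$ is $e$ if $t=s$ and zero otherwise. Taking responses in (4) gives (15), and shows that $x_{t+1}$ is a function of $\Gamma_{0:t}$.

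*Part 2.* Call a variable *free* if it does not depend on $W^n_s$. All $H^m_s$ are free. Suppose that $H^m_t$ is free for every $m\ne n$. Then $U^0_t$ is free, and so are $X^m_t$ and $U^m_t$ for $m\in\mathcal N\setminus\{n\}$. By (3), the corresponding $X^m_{t+1}$ and $Z^m_{t+1}$ are free. If $s<t+1<\tau$, then also $Z^n_{t+1}=\emptyset$, so $H^m_{t+1}$ is free for every $m\ne n$.

By induction, whenever $s\le t<\tau$, all $H^m_t$ with $m\neq n$ are free, and so are all blocks of $X_t,U_t,X_{t+1}$ other than block $n$. Free variables have zero response. Together with (15), this gives (16).

*Part 3.* For a square integrable scalar $Y$, Bessel's inequality gives

$$\mathbb E[Y^2\mid\Gamma]\ge\sum_w\big(\mathbb E[wY\mid\Gamma]\big)^2,$$

with equality when $Y$ is a linear combination of noise samples. Apply this to the coordinates of $Q^{1/2}X_t$, $R^{1/2}U_t$ and $X_t$, and average over $\Gamma$. ∎

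## Appendix C: Proof of Lemma 3

Since $J_T(g)$ is nondecreasing in $T$ and $J_\infty(g)<\infty$, every $J_T(g)$ is finite. As $R$ is PD, every $U_t$ has a finite second moment. By (4), so does every $X_t$.

Choose $L$ so that $F=A-LQ^{1/2}$ has $\rho(F)<1$. Choose a norm $|\cdot|$ and $\beta\in(0,1)$ with $|Fx|\le\beta|x|$ for all $x$. Then

$$X_{t+1}=FX_t+D_t,\qquad D_t=LQ^{1/2}X_t+BU_t+W_t,$$

and $\mathbb E|D_t|^2\le b\,(1+\mathbb E\,c(X_t,U_t))$ for a constant $b$. Convexity of the square gives $|X_{t+1}|^2\le\beta|X_t|^2+|D_t|^2/(1-\beta)$. Taking expectations, summing, and using $X_0=0$, we get

$$(1-\beta)^2\sum_{t=1}^{T+1}\mathbb E|X_t|^2\le b\,\big(T+1+J_T(g)\big).$$

The time averages of $\mathbb E|X_t|^2$ are therefore bounded, so its lower limit is finite. The same holds for the equivalent norm $\|\cdot\|$. ∎

## Appendix D: Proof of Lemma 4

### A. A bound for every strategy

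Let $g$ be square integrable, and let $w=e^\top W_s$ be a coordinate of $W^n_s$. For $t>s$, define

$$v_t=v^w_t=\mathbb E\Big[\mathbf 1_{\{\tau\le t\}}\|x_t\|^2_{P^0}+\mathbf 1_{\{\tau>t\}}\|x^n_t\|^2_{P^n}\Big].$$

Let $t\ge s$. The event $\{\tau>t\}$ and the vector $x_{t+1}$ are determined by $\Gamma_{0:t}$. On that event, $x_{t+1}$ vanishes outside block $n$, and $\tau=t+1$ has conditional probability $1-p^n$ given $\Gamma_{0:t}$. Averaging over $\Gamma^n_{t+1}$ and using the definition of $S^n$ gives

$$v_{t+1}=\mathbb E\Big[\mathbf 1_{\{\tau\le t\}}\|x_{t+1}\|^2_{P^0}+\mathbf 1_{\{\tau>t\}}\|x^n_{t+1}\|^2_{S^n}\Big]. \tag{20}$$

In particular, $v_{s+1}=\|e^n\|^2_{S^n}$. Over the coordinates of $W^n_s$, these initial values add up to $\operatorname{tr}S^n$.

Now let $t>s$. Apply (F1) with (9) and (15) on $\{\tau\le t\}$, and with (10) and (16) on $\{\tau>t\}$. By (20),

$$\mathbb E\,c(x_t,u_t)+v_{t+1}\ge v_t, \tag{21}$$

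with equality if

$$u_t=K^0x_t\ \text{ on }\{\tau\le t\},\qquad u^n_t=K^nx^n_t\ \text{ on }\{\tau>t\}. \tag{22}$$

Sum (21) over $s<t\le T$, and then over all coordinates $w$ of $W_{0:T}$. The two inequalities in (17) yield

$$J_T(g)\ge(T+1)J^*-\sum_wv^w_{T+1},\qquad0\le\sum_wv^w_{T+1}\le\kappa\,\mathbb E\|X_{T+1}\|^2, \tag{23}$$

where $\kappa=\max_{0\le m\le N}\rho(P^m)$.

If $J_\infty(g)<\infty$, Lemma 3 shows that (23) applies and that $\mathbb E\|X_{T+1}\|^2$ is bounded along a subsequence. Dividing by $T+1$ along that subsequence gives $J_\infty(g)\ge J^*$. This bound is trivial if $J_\infty(g)=\infty$, so it holds for every strategy.

### B. Equality for $g^*$

Under $g^*$, the vectors $X_t,\hat X_t,U_t$ are linear in $W_{0:t-1}$. Their coefficients are determined by $\Gamma_{0:t}$, which takes finitely many values. Hence $g^*$ is square integrable and (17) holds with equality.

Let $\tilde X_t=X_t-\hat X_t$. Subtracting (13) from (3) and using (12) gives, for $m\in\mathcal N$,

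$$\tilde X^m_{t+1}=(1-\Gamma^m_{t+1})\big((A^{mm}+B^{mm}K^m)\tilde X^m_t+W^m_t\big).$$

Since $\tilde X_0=0$, it follows that

$$\tilde X^m_t=\sum_{r=0}^{t-1}\mathbf 1_{\{\tau^m_r>t\}}(A^{mm}+B^{mm}K^m)^{t-1-r}\,W^m_r. \tag{24}$$

Consider again a coordinate $w$ of $W^n_s$, and let $t>s$.

- On $\{\tau\le t\}$, the response of $\tilde X_t$ is zero by (24). The response of $\hat X_t$ is then $x_t$, and (12) gives $u_t=K^0x_t$.
- On $\{\tau>t\}$, the response of $\hat X_t$ is zero by part 2 of Lemma 2, because $\hat X_t$ is a function of $H^0_t$. Then (12) gives $u^n_t=K^nx^n_t$.

Thus (22) holds, and the first inequality in (23) is an equality. Therefore $J_T(g^*)\le(T+1)J^*$ for all $T$. With the lower bound above, this proves part 1.

### C. The estimate and stability

Fix link states with $r<t<\tau^m_r$. By part 2 of Lemma 2, $H^0_t$ does not depend on $W^m_r$. Hence every term of (24) has zero conditional mean given $(\Gamma,H^0_t)$. Since $\hat X_t$ is a function of $H^0_t$, we obtain $\hat X_t=\mathbb E[X_t\mid H^0_t]$. In particular, $\mathbb E\|\tilde X_t\|^2\le\mathbb E\|X_t\|^2$.

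By Lemma 2 and (22), the response $x_{s+k}$ is a function of $e$, $k$ and $\tau-s$ alone. The law of $\tau-s$ does not depend on $s$. So the sum $a_k$ of $\mathbb E\|x^w_{s+k}\|^2$ over the coordinates $w$ of $W_s$ does not depend on $s$ either. Equality in (17) now reads

$$\mathbb E\|X_t\|^2=a_1+\dots+a_t,\qquad a_k\ge0.$$

This sequence is nondecreasing. Since $J_\infty(g^*)<\infty$, its lower limit is finite by Lemma 3. It is therefore bounded, which proves part 2. ∎

## Appendix E: Proof of Lemma 5

As in the classical lower bound for intermittent observations [13], we compare the growth of a mode with the probability of a run of losses. We have $p^n\ge p^n_c>0$. By (8) and (F3), there are a complex unit row vector $y$ and a number $\lambda$ with

$$yA^{nn}=\lambda y,\qquad yB^{nn}=0,\qquad p^n|\lambda|^2\ge1.$$

Suppose $J_\infty(g)<\infty$, so that $g$ is square integrable by Lemma 3. Let $s<t$, and let $w=e^\top W_s$ be a coordinate of $W^n_s$. The event $\{\tau\ge t\}$ has probability $(p^n)^{t-s-1}$. On it, (15) and (16) give $yx^n_t=\lambda^{t-s-1}ye^n$. Hence

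$$\mathbb E\|x_t\|^2\ge\big(p^n|\lambda|^2\big)^{t-s-1}|ye^n|^2\ge|ye^n|^2.$$

Over the coordinates of $W^n_s$, the right side adds up to $\|y\|^2=1$. Summing also over $s=0,\dots,t-1$ and using (17), we obtain $\mathbb E\|X_t\|^2\ge t$ for all $t$. This contradicts Lemma 3. ∎
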